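# Stability of Random Matrix Products Beyond Geometric Ergodicity: Application to Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the exponential stability of the random matrix products that arise in linear stochastic approximation with Markovian noise. Under a law of large numbers and polynomial moment conditions, the product is stable exactly when the mean dynamics is stable and the product is stable during a single excursion from a recurrent set, up to endpoints in the rate and the moment order. The criterion applies to each matrix function and each non-increasing step-size schedule. It requires neither geometric ergodicity nor irreducibility. We use it to extend the stability theorem of Durmus, Moulines, Naumov, Samsonov and Wai from drift exponents $\delta\in(1/2,1]$ to all $\delta\le1$, including the subgeometric range $\delta<0$. For every $\delta$ and every growth exponent of the matrices, we find exactly which polynomial decays of the step size guarantee stability. For bounded matrices we also find the exact worst-case rate. As applications, we obtain moment bounds for linear stochastic approximation and for TD($\lambda$) with an untruncated trace.

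## 1 Introduction

Linear stochastic approximation (LSA) solves a linear system $A\theta=b$ from noisy observations by iterating
$$\theta_{n}=\theta_{n-1}-\alpha_{n}\{\bar A(Z_{n})\theta_{n-1}-\bar b(Z_{n})\}.\tag{1}$$
Here $(Z_k)$ is a Markov chain on a general space $\mathsf Z$, the maps $\bar A:\mathsf Z\to\mathbb R^{d\times d}$ and $\bar b:\mathsf Z\to\mathbb R^d$ are measurable, and $(\alpha_k)$ are step sizes. An error made at time $m$ reaches time $n$ through the product
$$\Gamma_{m+1:n}=\prod_{k=m+1}^n\{I-\alpha_k\bar A(Z_k)\}.\tag{2}$$
Moment bounds for (1) therefore depend on whether the moments of (2) decay exponentially in $\sum_{k=m+1}^n\alpha_k$.

This question was first studied for tracking algorithms (Guo and Ljung, 1995; Priouret and Veretennikov, 1998; Delyon and Juditsky, 1999). Durmus et al. (2021a) proved such a decay for unbounded, non-symmetric matrices. They assume an irreducible, aperiodic chain with a drift $PV\le e^{-c(\log V)^\delta}V$ outside a small set, where $\delta>1/2$, and the growth bound $\|\bar A\|\lesssim(\log V)^\beta$ with $\beta<2\delta-1$. They also show by an example that constant steps can fail when the chain is not geometrically ergodic. The later moment bounds of Borkar et al. (2021), Durmus et al. (2022) and Lauand and Meyn (2024) also assume geometric ergodicity.

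That example leaves open what happens with decreasing steps. Its instability comes from one long excursion during which the product grows. We show that, once the mean dynamics is stable, this is essentially the only possible cause of instability. This lets us compute how fast the steps must decrease to compensate for slow mixing.

**Contributions and Organization.**

- We prove that stability of (2) is equivalent, up to endpoints, to stability of the mean dynamics together with stability of the product killed at the first return to a set (Theorem 1).
- We classify all triples formed by a drift exponent $\delta\le1$, a growth exponent $\beta\ge0$ and a step-size decay $k^{-\mathsf t}$, $\mathsf t\in[0,1]$ (Theorem 2). For $\delta\le0$ and $\beta<1$, the critical exponent is $\mathsf t=(\beta-\delta)/(1-\delta)$. For bounded matrices we obtain the exact worst-case rate, even when return times have polynomial tails (Theorem 3).
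- We deduce $L^p$ bounds of order $\sqrt{\alpha_n}$ for (1) without projection (Theorem 5). They apply to untruncated TD($\lambda$) with unbounded features.

Section 2 states the stability results and gives the main argument. Section 3 contains the applications. The remaining proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $Q\succ0$, $\|\cdot\|_Q$ denotes the norm $(x^\top Qx)^{1/2}$ and its operator norm. In a matrix product, later factors stand on the left, and an empty product is $I$. The chain has kernel $P$ and natural filtration $(\mathcal F_k)$, and $\mathbb P_z,\mathbb E_z$ refer to $Z_0=z$. A set $\mathsf C$ is small if $P^j(z,\cdot)\ge\varepsilon\nu$ for all $z\in\mathsf C$, for some $j\ge1$, $\varepsilon>0$ and probability measure $\nu$. For a signed measure, $\|\mu\|_f=\sup_{|g|\le f}|\mu(g)|$. The letter $K$ denotes a finite constant that may change between occurrences. It never depends on the initial state, the time indices or the particular step-size sequence.

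## 2 Main Results

For a measurable set $\mathsf C$, define the return time and the size of an excursion by
$$\tau=\inf\{k\ge1:Z_k\in\mathsf C\},\qquad S=\sum_{k=1}^{\tau}\{1+\|\bar A(Z_k)\|\}.$$

**UE1.**

(i) For all $z$, $\mathbb P_z(\tau<\infty)=1$. Moreover, $\lim_{R\to\infty}\sup_{z\in\mathsf C}\mathbb E_z[S\mathbf 1\{S>R\}]=0$.

(ii) There is a matrix $A$ such that $D_n=\sum_{k=1}^n\{\bar A(Z_k)-A\}$ satisfies $\sup_{z\in\mathsf C}\mathbb P_z(\|D_n\|>\epsilon n)\to0$ for every $\epsilon>0$.

No rate of convergence is required in (ii). If $\mathsf C$ is small, then (ii) follows from (i), and $A$ is the stationary mean of $\bar A$ (Lemma 10). We set
$$a_\star=\min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }A\},$$
so that $-A$ is Hurwitz exactly when $a_\star>0$.

A *family* $\mathcal S$ is a set of non-negative, non-increasing sequences $(\alpha_k)_{k\ge1}$ that is closed under the shift $(\alpha_k)\mapsto(\alpha_{k+1})$. Examples are the constant sequences, or all shifts of one sequence tending to zero.

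Let $p\ge1$ and $a>0$. The product is *$(p,a)$-stable* on $\mathcal S$ if there are $\alpha_\infty>0$ and a weight $U:\mathsf Z\to[1,\infty)$, bounded on $\mathsf C$, such that
$$\mathbb E_z^{1/p}[\|\Gamma_{m+1:n}\|^p]\le U(z)\exp\Big(-a\sum_{k=m+1}^n\alpha_k\Big)\tag{3}$$
for all $z$, all $0\le m<n$ and all $\alpha\in\mathcal S$ with $\alpha_1\le\alpha_\infty$. It is *$(p,a)$-stable on excursions* if this holds with $\Gamma_{m+1:n}\mathbf 1\{\tau\ge n\}$ in place of $\Gamma_{m+1:n}$.

**Theorem 1.** *Assume UE1. Suppose that, for some $r>2$, the function $z\mapsto\mathbb E_z[S^r]$ is finite everywhere and bounded on $\mathsf C$. Let $\mathcal S$ be a family, $q\ge1$ and $a>0$.*

*(a) If the product is $(q,a)$-stable, then it is $(q,a)$-stable on excursions. If, in addition, $\mathcal S$ contains non-summable sequences with arbitrarily small first term, then $a\le a_\star$.*

*(b) Suppose that $a<a_\star$ and that the product is $(q,a)$-stable on excursions with weight $U$. Then it is $(p,a)$-stable for every $1\le p<q(1-2/r)$, with weight $KU(z)\,\mathbb E_z[S^r]^{1/p-1/q}$.*

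If the moment condition holds for every $r$, part (b) covers every $p<q$. The two parts then match, except at the endpoints $p=q$ and $a=a_\star$.

The criterion depends on the matrices themselves and not only on their norms. For example, let $\bar A$ be bounded, let $a_\star>0$, and let $\tau$ have a polynomial tail compatible with the moment condition. If $\bar A=I$ off $\mathsf C$, part (b) gives stability in every $L^p$ with constant steps. If $\bar A=-I$ off $\mathsf C$, part (a) excludes it.

We next specialize to drift and growth conditions.

**UE2($\delta$).** There are $\delta\in(-\infty,1]$, constants $c,b_0>0$ and $R_0$, and a measurable $V:\mathsf Z\to[e,\infty)$ such that, with $W=\log V$ and $\mathsf C=\{W\le R_0\}$,
$$PV\le e^{-cW^\delta}V\,\mathbf 1_{\mathsf C^c}+b_0\mathbf 1_{\mathsf C}.\tag{4}$$

**A1($\beta$).** There are $\beta\ge0$ and $C_A<\infty$ such that $\|\bar A\|\le C_AW^\beta$.

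For $\delta=0$, (4) is the usual geometric drift condition. For $\delta<0$, it is a subgeometric drift condition of the type studied by Douc et al. (2004). The following chain, which has the same form as the one in Durmus et al. (2021a, Example 1), turns out to be extremal.

**Example 1.** Let $\delta\le0$ and $\zeta=1/(1-\delta)$. On $\mathsf Z=\{1,2,\dots\}$, set $P(z,z-1)=1$ for $z>1$ and $P(1,y)\propto y^{-2}\exp(-y^\zeta)$. Take $d=1$ and $\bar A(z)=-z^{\beta\zeta}$ for $z>1$, and choose $\bar A(1)$ so that the stationary mean is $1$. An excursion of length $n$ has probability about $\exp(-n^\zeta)$. With steps of order $k^{-\mathsf t}$, the growth of the product outweighs this cost when $\beta>\delta+\mathsf t(1-\delta)$. Appendix A gives the formal statement.

Define the exponents $\mathsf t_\star$ and $\varsigma$ by the following table.

| Range | $\mathsf t_\star$ | $\varsigma$ |
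|---|---|---|
| $\delta>0$, $\beta\ge0$ | $0$ | $\max(1,\beta/\delta)$ |
| $\delta\le0$, $0\le\beta<1$ | $(\beta-\delta)/(1-\delta)$ | $1$ |
| $\delta=0$, $\beta=1$ | $1$ | $2$ |

**Theorem 2.**

*(a) Assume UE2($\delta$), A1($\beta$) and UE1(ii), with $(\delta,\beta)$ in the table, and let $0<a<a_\star$. There are $\eta,K>0$, independent of $p$, with the following property. For every $p\ge1$, every non-increasing sequence with $0\le\alpha_k\le\eta\,p^{-\varsigma}k^{-\mathsf t_\star}$, every $z$ and all $0\le m<n$,*
$$\mathbb E_z^{1/p}[\|\Gamma_{m+1:n}\|^p]\le K\,V^{1/(4p)}(z)\exp\Big(-a\sum_{k=m+1}^n\alpha_k\Big).\tag{5}$$

*(b) Let $\delta\le1$, $\beta\ge0$ and $\mathsf t\in[0,1]$. Suppose that $(\delta,\beta)$ is not in the table, or that $\mathsf t<\mathsf t_\star$. Then Example 1 satisfies UE1, UE2($\delta$) and A1($\beta$) with $a_\star=1$, but $\mathbb E_1|\Gamma_{1:n}|\to\infty$ whenever $\inf_kk^{\mathsf t}\alpha_k>0$.*

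For bounded matrices we can also identify the critical constant, and no drift condition is needed.

**Theorem 3.** *Assume UE1. Let $\bar A$ be bounded, with $\|\bar A\|\le L$ off $\mathsf C$. Fix $p\ge1$, $\mathsf t\in(0,1]$ and any $\eta>0$, and set*
$$\Lambda_n=\sum_{k=1}^n\eta k^{-\mathsf t},\qquad\chi=\liminf_{n\to\infty}\frac{-\log\sup_{z\in\mathsf C}\mathbb P_z(\tau>n)}{\Lambda_n},\qquad a_p=\min\Big(a_\star,\frac\chi p-L\Big).$$

*(a) If $0<a<a_p$, there is $\alpha_\infty>0$ such that (3) holds with a constant weight for all $z\in\mathsf C$, all $m<n$ and all non-increasing sequences with $0\le\alpha_k\le\alpha_\infty\wedge\eta k^{-\mathsf t}$.*

*(b) If $\bar A=-LI$ off $\mathsf C$, this conclusion is false for every $a>a_p$.*

For $\mathsf t=1$, Markov's inequality gives $\chi\ge1/\eta$. Harmonic steps with $\eta<1/(pL)$ are therefore stable under UE1 alone, provided $a_\star>0$. If the return-time tail is of order $n^{-r}$ with $r>1$, the worst-case rate is exactly $\min(a_\star,r/(p\eta)-L)$. In Example 1 with $\beta=0$, $\delta<0$ and $\mathsf t=\mathsf t_\star$, we have $\chi=\zeta/\eta$. The factor $1/p$ in Theorem 2 is thus optimal in that case.

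Theorem 1 of Durmus et al. (2021a) concerns the part $\delta>1/2$, $\beta<2\delta-1$ of the first row of the table. Its hypotheses imply ours by Lemma 10. Even in that range, (5) improves its conclusion in three ways:

- The rate there is at most $a_\star/4$, whereas any $a<a_\star$ is allowed here.
- The step-size threshold there decays at least exponentially in $p^2$, whereas it is of order $1/p$ here.
- The weight $V^{1/(2p)}$ becomes $V^{1/(4p)}$.

Their constants are given in closed form. Ours depend on the speed of convergence in UE1, and we track only their dependence on $p$.

Thresholds of order $1/p$ were known for bounded matrices with independent or uniformly ergodic noise (Durmus et al., 2021b, 2022). Borkar et al. (2021) and Lauand and Meyn (2024) prove moment bounds for nonlinear recursions under the drift condition (DV3). In the present scale, their assumptions imply $\beta\le\delta$ and geometric ergodicity. The former paper also gives a queueing example with diverging second moment. Srikant and Ying (2019) allow slower mixing, but require it to be uniform in the initial state and the matrices to be bounded. Haque and Maguluri (2024) replace mixing by a Poisson equation, and project the iterates when the noise is unbounded.

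Cycles have been used to characterize the mean stability of fixed regenerative switched systems through a spectral radius (Ogura and Preciado, 2015). Here the set $\mathsf C$ need not be regenerative, and the steps vary with time. Laws of large numbers such as UE1(ii) are classical hypotheses for almost sure convergence (Kushner and Yin, 2003).

### 2.1 Proof of Theorem 1

The first assertion of (a) is immediate, and the second is proved in Appendix C. We prove (b) through a proposition that also yields Theorems 2 and 3. As in Durmus et al. (2021a), we use a Lyapunov norm and expand the product over blocks. Our blocks end at visits to $\mathsf C$, which allows each block to be estimated conditionally on the past.

Fix $0<a<a_\star$ and put $B=A-aI$. Let $Q\succ0$ solve $B^\top Q+QB=I$, and set
$$\kappa=\{\lambda_{\max}(Q)/\lambda_{\min}(Q)\}^{1/2},\qquad M=\max(a,\kappa),\qquad\rho=1/(4\|Q\|).$$
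The operator norms $\|\cdot\|$ and $\|\cdot\|_Q$ differ by a factor of at most $\kappa$. The identity $\|(I-tB)x\|_Q^2=\|x\|_Q^2-t\|x\|^2+t^2\|Bx\|_Q^2$ gives
$$\|I-tB\|_Q\le1-\rho t\qquad\text{for }0\le t\le t_0:=2\rho/\|B\|_Q^2.\tag{6}$$
Define
$$\tilde\Gamma_{m+1:n}=e^{a\sum_{k=m+1}^n\alpha_k}\,\Gamma_{m+1:n},\qquad\Xi=\|\tilde\Gamma_{1:\tau}\|_Q^p\,\mathbf 1\{Mp\alpha_1S>1\},$$
and let $T_m=\inf\{k>m:Z_k\in\mathsf C\}$. The *truncation* of $\alpha$ at $n\ge0$ is the sequence $(\alpha_k\mathbf 1\{k\le n\})_k$.

**Proposition 4.** *Assume UE1. There is $s_\star>0$, independent of $p$ and $\mathcal S$, with the following property. Let $p\ge1$, and let $\mathcal S$ be a family closed under truncation whose members satisfy*
$$p\alpha_1\le s_\star,\qquad\sup_{z\in\mathsf C}\mathbb E_z[\Xi]\le\rho\,p\alpha_1/4.\tag{7}$$
*Put $\Phi_i(z)=\sup_{\alpha\in\mathcal S}\mathbb E_z[\|\tilde\Gamma_{i+1:\tau}\|_Q^p\mathbf 1\{\tau>i\}]$. Then, for all $\alpha\in\mathcal S$, $z\in\mathsf Z$ and $m<n$,*
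$$\mathbb E_z\|\tilde\Gamma_{m+1:n}\|_Q^p\le e\,\mathbb E_z\|\tilde\Gamma_{m+1:n\wedge T_m}\|_Q^p\le e\Big\{\Phi_m(z)+\sum_{i=0}^{m-1}\sup_{\mathsf C}\Phi_i\Big\}.\tag{8}$$

Steps 1–3 prove the proposition. In Steps 1 and 2 the chain starts from $z\in\mathsf C$, and all estimates are uniform in such $z$.

**Step 1: Averaging over a block.** Let $0=\tau_0<\tau_1<\cdots$ be the visits to $\mathsf C$, and let $S_i$ be the size of the excursion $(\tau_{i-1},\tau_i]$. By the strong Markov property and UE1(i), the $S_i$ are uniformly integrable. By convexity, so are their averages. Since $\tau_j\ge j$, we have $\|D_j\|\le(1+\|A\|)\sum_{i\le j}S_i$. Hence UE1(ii) also holds in $L^1$: for every $\epsilon>0$,
$$\mathbb E_z\|D_j\|\le\epsilon j+K_\epsilon\qquad\text{for all }j\ge1.\tag{9}$$
For every $R$, we also have $\mathbb E_z\max_{i\le h}S_i\le R+h\sup_{y\in\mathsf C}\mathbb E_y(S-R)_+$, so this expectation is $o(h)$. We may therefore fix an integer $h\ge1$ such that
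$$\kappa\max_{j\le h}\mathbb E_z\|D_j\|+M\,\mathbb E_z\max_{i\le h}S_i\le\rho h/2.\tag{10}$$

Let $\sigma=\inf\{k\ge h:Z_k\in\mathsf C\}$. The block $(0,\sigma]$ consists of at most $h$ excursions, and $(h,\sigma]$ is contained in the last of them. Put
$$\Delta=\Big\|I-\sum_{k\le\sigma}\alpha_k\{\bar A(Z_k)-aI\}\Big\|_Q-1.$$
By summation by parts, the sum inside the norm equals
$$\Big(\sum_{k\le h}\alpha_k\Big)B+\Big\{\sum_{j<h}(\alpha_j-\alpha_{j+1})D_j+\alpha_hD_h\Big\}+\sum_{h<k\le\sigma}\alpha_k\{\bar A(Z_k)-aI\}.$$
The coefficients of the $D_j$ are non-negative and add up to $\alpha_1$. The last sum has $Q$-norm at most $M\alpha_1\max_{i\le h}S_i$. If $h\alpha_1\le t_0$, then (6) and (10) yield
$$\mathbb E_z\Delta\le-\rho h\alpha_{h+1}+\rho h\alpha_1/2=\rho h(\alpha_1-\alpha_{h+1})-\rho h\alpha_1/2.\tag{11}$$

**Step 2: Bounding the moment of a block.** Write
$$s=p\alpha_1,\qquad\Sigma=\sum_{i\le h}S_i,\qquad x=Ms\Sigma,\qquad Y=\|\tilde\Gamma_{1:\sigma}\|_Q^p.$$
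Then $\sum_{k\le\sigma}\alpha_k\{a+\|\bar A(Z_k)\|_Q\}\le x/p$. In particular, $p|\Delta|\le x$.

Suppose first that $x\le1$. The coefficient of $\alpha^j$ in $e^{a\alpha}(I-\alpha\bar A)$ has $Q$-norm at most $(a+\|\bar A\|_Q)^j/j!$. The terms of degree at least two in $\tilde\Gamma_{1:\sigma}$ thus have total $Q$-norm at most $e^{x/p}-1-x/p\le x^2/p^2$. Using $|p\Delta+x^2|\le2x$, and $e^y\le1+y+\frac54y^2$ for $y\le2$, we obtain
$$Y\le\exp(p\Delta+x^2)\le1+p\Delta+6x^2.$$

Suppose now that $x>1$. Let $\Xi_i$ be the variable $\Xi$ for the $i$-th excursion, computed with the shifted steps $(\alpha_{\tau_{i-1}+k})_k$, and put $\xi_i=2MsS_i+\Xi_i$. Then
$$\|\tilde\Gamma_{\tau_{i-1}+1:\tau_i}\|_Q^p\le1+\xi_i.$$
Indeed, let $y=Mp\alpha_{\tau_{i-1}+1}S_i$. If $y\le1$, the left side is at most $e^y\le1+2y$. If $y>1$, it equals $\Xi_i$. Consequently,
$$Y\le\prod_{i\le h}(1+\xi_i)=1+2x+\sum_{i\le h}\Xi_i+\Theta,\qquad\Theta:=\sum_{\mathsf I\subset\{1,\dots,h\},\,|\mathsf I|\ge2}\ \prod_{i\in\mathsf I}\xi_i.$$
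Since $p\Delta+x\ge0$, in both cases we have
$$Y\le1+p\Delta+6\min(x,x^2)+\sum_{i\le h}\Xi_i+\Theta.\tag{12}$$

By (7), the strong Markov property and shift invariance, $\mathbb E_z[\Xi_i\mid\mathcal F_{\tau_{i-1}}]\le\rho s/4$. Hence $\mathbb E_z[\xi_i\mid\mathcal F_{\tau_{i-1}}]\le K_0s$, where $K_0=2M\sup_{y\in\mathsf C}\mathbb E_yS+\rho/4$. Successive conditioning gives
$$\mathbb E_z\Theta\le(1+K_0s)^h-1-hK_0s=O(s^2).$$
Uniform integrability of $\Sigma$ gives
$$\mathbb E_z\min(x,x^2)=Ms\,\mathbb E_z[\Sigma\min(1,Ms\Sigma)]=o(s).$$
These two bounds depend on $p$ and $\alpha$ only through $s$. Choose $0<s_\star\le\min(t_0,1/\rho)/h$ so that $6\,\mathbb E_z\min(x,x^2)+\mathbb E_z\Theta\le\rho hs/4$ whenever $s\le s_\star$. The term $-\rho hs/2$ coming from (11) then absorbs all the error terms in (12), and
$$\mathbb E_zY\le\exp\{p\rho h(\alpha_1-\alpha_{h+1})\}.\tag{13}$$

**Step 3: Joining the blocks.** Start from $z\in\mathsf C$. Put $\sigma_0=0$ and $\sigma_{j+1}=\inf\{k\ge\sigma_j+h:Z_k\in\mathsf C\}$. Apply (13) to the shifted sequences and use $\alpha_{\sigma_{j+1}+1}\le\alpha_{\sigma_j+h+1}$. This shows that
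$$\|\tilde\Gamma_{1:\sigma_j}\|_Q^p\exp(p\rho h\,\alpha_{\sigma_j+1}),\qquad j\ge0,$$
is a supermartingale for $(\mathcal F_{\sigma_j})$. Its initial value is at most $e$.

Use this for the truncation of $\alpha$ at $n$. Since $\sigma_n\ge n$, the truncated product at time $\sigma_n$ equals $\tilde\Gamma_{1:n}$. Hence $\mathbb E_z\|\tilde\Gamma_{1:n}\|_Q^p\le e$ for all $z\in\mathsf C$. For an arbitrary initial state, the strong Markov property at $T_m$ now gives the first inequality in (8).

For the second inequality, note that either $\tau>m$, or the last visit to $\mathsf C$ in $\{1,\dots,m\}$ occurs at some time $m-i$. Thus, for every measurable $F\ge0$ on finite paths,
$$\mathbb E_zF(Z_{m+1:T_m})\le\mathbb E_z[F(Z_{m+1:\tau})\mathbf 1\{\tau>m\}]+\sum_{i=0}^{m-1}\sup_{y\in\mathsf C}\mathbb E_y[F(Z_{i+1:\tau})\mathbf 1\{\tau>i\}].\tag{14}$$
Apply (14) to $\|\tilde\Gamma_{m+1:T_m}\|_Q^p$, with $\alpha$ truncated at $n$. The $i$-th term involves this sequence shifted by $m-i$, which belongs to $\mathcal S$. This proves Proposition 4. ∎

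**Step 4: Using stability on excursions.** The hypothesis of Theorem 1(b) reads
$$\mathbb E_z[\|\tilde\Gamma_{i+1:n}\|^q\mathbf 1\{\tau\ge n\}]\le U^q(z).$$
This remains true for truncated sequences, because $U\ge1$ and the events $\{\tau\ge n\}$ decrease in $n$. We may therefore work with the family formed by the sequences in $\mathcal S$ with $\alpha_1\le\alpha_\infty$ and their truncations.

Let $\omega=1-p/q$, so that $r\omega>2$. Split according to the value of $\tau$, use $S\ge\tau$, and apply the inequalities of Hölder and Markov. For all $i\ge0$ and $R>0$,
$$\begin{aligned}\mathbb E_z[\|\tilde\Gamma_{i+1:\tau}\|^p\mathbf 1\{\tau>i,\ S\ge R\}]&\le U^p(z)\sum_{n\ge1}\mathbb P_z(S\ge n\vee R)^\omega\\&\le2U^p(z)\,\mathbb E_z[S^r]^\omega R^{1-r\omega}.\end{aligned}$$
Taking $i=0$ and $R=1/(Mp\alpha_1)$ gives $\sup_{\mathsf C}\mathbb E_z\Xi=O(\alpha_1^{r\omega-1})=o(\alpha_1)$; if $\alpha_1=0$, then $\Xi=0$. So (7) holds after decreasing $\alpha_\infty$.

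Taking $R=i+1$ gives $\Phi_i(z)\le KU^p(z)\mathbb E_z[S^r]^\omega(i+1)^{1-r\omega}$, which is summable in $i$. Theorem 1(b) now follows from (8). ∎

## 3 Application to Linear Stochastic Approximation

To control the additive noise in (1), we use the following condition.

**A2.** There are $A$, $b$ and $u\ge0$ such that $\sum_{n\ge0}\{\|P^n\bar A-A\|+\|P^n\bar b-b\|\}\le KW^u$.

Under UE2 and A1, this holds if $P$ is aperiodic, $\mathsf C$ is small and $\|\bar b\|$ is bounded by a multiple of a power of $W$ (Lemma 9). Put $\theta^\star=A^{-1}b$ and $\tilde\theta_n=\theta_n-\theta^\star$, with $\theta_0$ deterministic.

**Theorem 5.** *Assume UE2($\delta$), A1($\beta$) and A2, where $\delta>0$ or $\beta<1$. Let $0<a<a_\star$. There is $\eta>0$ such that, for every $p\ge1$ and every positive non-increasing sequence with*
$$\alpha_k\le\eta p^{-\varsigma}k^{-\mathsf t_\star},\qquad\alpha_{k+1}^{-1}-\alpha_k^{-1}\le a,$$
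*we have, for all $z$ and $n\ge1$,*
$$\mathbb E_z^{1/p}\|\tilde\theta_n\|^p\le K_pV^{1/(4p)}(z)\Big\{e^{-a\sum_{k\le n}\alpha_k}\|\tilde\theta_0\|+\sqrt{\alpha_n}\Big\}.$$

For large $k_0$, the steps $\eta'(k+k_0)^{-\mathsf t}$ are admissible if $\mathsf t_\star<\mathsf t<1$, if $\mathsf t=1$ and $\eta'\ge1/a$, or if $\mathsf t=\mathsf t_\star$ and $\eta'\le\eta p^{-\varsigma}$.

*Proof.* By Lemma 9(b), A2 implies UE1(ii). Choose $\eta\le1/a$ small enough for Theorem 2 to apply with moment order $3p$.

We separate an additive term, as in Aguech et al. (2000) and Durmus et al. (2021a). Let $\bar\varepsilon=\bar b-\bar A\theta^\star$, $J_0=0$ and $J_n=(1-a\alpha_n)J_{n-1}+\alpha_n\bar\varepsilon(Z_n)$. Subtracting this recursion from that of $\tilde\theta_n$ gives
$$\tilde\theta_n=\Gamma_{1:n}\tilde\theta_0+J_n+\sum_{j=2}^n\alpha_j\Gamma_{j+1:n}\{aI-\bar A(Z_j)\}J_{j-1}.\tag{15}$$
The first term is bounded by (5).

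For the second term, put $w_0=0$ and $w_j=\alpha_j\prod_{k=j+1}^n(1-a\alpha_k)$. The step-size condition makes $w_j$ non-decreasing in $j$, and $\sum_jw_j\le1/a$. Write $J_n=\sum_j(w_j-w_{j-1})\sum_{k=j}^n\bar\varepsilon(Z_k)$. Lemma 9(b) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb E_z^{1/(3p)}\|J_n\|^{3p}&\le K_pW^u(z)\sum_j(w_j-w_{j-1})\sqrt{n-j+1}\\&\le K_pW^u(z)\Big(w_n\sum_jw_j\Big)^{1/2}\le K_pW^u(z)\sqrt{\alpha_n}.\end{aligned}$$

By Hölder's inequality, (5) and Lemma 9(a), the last term of (15) has $L^p$ norm at most
$$K_pV^{1/(12p)}(z)W^{\beta+u}(z)\sum_{j=2}^n\alpha_j\sqrt{\alpha_{j-1}}\,e^{-a\sum_{k=j+1}^n\alpha_k}.$$
Since $\alpha_k/\alpha_{k+1}\le1+a\alpha_k$, we have $\alpha_{j-1}\le e^2\alpha_n\exp(a\sum_{k=j+1}^n\alpha_k)$. The sum is therefore at most
$$e\sqrt{\alpha_n}\sum_j\alpha_je^{-(a/2)\sum_{k=j+1}^n\alpha_k}\le K\sqrt{\alpha_n}.$$
The powers of $W$ are absorbed by the remaining power of $V$. ∎

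### 3.1 Temporal Difference Learning Algorithms

Consider a Markov reward process $(X_k)$ with kernel $P_0$, reward $\mathcal R$, discount $\gamma\in(0,1)$ and features $\psi$. For $\lambda\in[0,1]$, TD($\lambda$) uses the trace $\varphi_k=\lambda\gamma\varphi_{k-1}+\psi(X_k)$. It is the recursion (1) with $Z_{k+1}=(X_k,X_{k+1},\varphi_k)$ and
$$\bar A(x,x',\varphi)=\varphi\{\psi(x)-\gamma\psi(x')\}^\top,\qquad\bar b(x,x',\varphi)=\varphi\,\mathcal R(x).$$
The chain $(Z_k)$ need not be irreducible. Durmus et al. (2021a) verify their hypotheses for a truncated trace. Our hypotheses hold for the full trace.

**M1.** The kernel $P_0$ is aperiodic and satisfies UE2($\delta$) with a function $V_0=e^{W_0}$ and a small set $\mathsf C_0$. For some $\beta>0$ and $u\ge0$, we have $\|\psi\|\le KW_0^{\beta/2}$ and $|\mathcal R|\le KW_0^u$.

**M2.** The stationary law $\pi_0$ of $P_0$ satisfies $\pi_0(\psi\psi^\top)\succ0$.

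**Proposition 6.** *Under M1 and M2, the chain $(Z_k)$ satisfies UE2($\delta$), A1($\beta$) and A2, and $a_\star>0$. Hence Theorem 5 applies to TD($\lambda$) whenever $\delta>0$ or $\beta<1$.*

The proof is in Appendix E.

**Conclusions.** The stability of (2) is decided by the mean matrix and by one excursion. Decreasing steps can compensate for slow mixing, and Theorems 2 and 3 give the exact trade-off. We have not treated the endpoints $p=q$ and $a=a_\star$ in Theorem 1, or $a=a_p$ in Theorem 3.

## Appendix A. Formal Statement and Proof for Example 1

The following proposition is Theorem 2(b), with its cases written out.

**Proposition 7.** *Example 1 satisfies UE1, UE2($\delta$) and A1($\beta$). Let $\mathsf t\in[0,1]$ and $\alpha_k\ge\eta k^{-\mathsf t}$ with $\eta>0$. Then $\mathbb E_1|\Gamma_{1:n}|\to\infty$ if $\beta>\delta+\mathsf t(1-\delta)$, and also if $\delta<0$ and $\beta=\mathsf t=1$.*

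*Proof.* Take $W(z)=z^\zeta$ and $\mathsf C=\{1\}$. Then $PV(1)<\infty$. For $z>1$, concavity gives
$$W(z)-W(z-1)\ge\zeta z^{\zeta-1}=\zeta W^\delta(z).$$
Thus UE2 holds, and A1 is clear. Lemmas 8 and 10 give UE1 and the stationary integrability of $\bar A$. The state $1$ has positive stationary mass, so $\bar A(1)$ can indeed be chosen to make the mean equal to $1$.

On $\{Z_1=2n\}$, we have $Z_k>n$ for all $1\le k\le n$. Hence
$$\log\mathbb E_1|\Gamma_{1:n}|\ge\sum_{k=1}^n\log(1+\eta k^{-\mathsf t}n^{\beta\zeta})-Kn^\zeta.$$
It suffices to show that the sum, divided by $n^\zeta$, tends to infinity.

In the first case, $v=\beta\zeta-\mathsf t$ satisfies $v>\zeta-1$, and the sum is at least $n\log(1+\eta n^v)$. If $v\le0$, this is of order $n^{1+v}$. If $v>0$, it is of order $n\log n$. Both dominate $n^\zeta$.

In the second case $\zeta<1$. The indices $n^\zeta\le k\le n$ contribute at least $\log(1+\eta)\,n^\zeta\sum_{n^\zeta\le k\le n}k^{-1}$, which is of order $n^\zeta\log n$. ∎

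## Appendix B. Drift Conditions and Small Sets

We use two standard facts from Meyn and Tweedie (2009). Suppose that $\mathsf C$ is small, that $\tau<\infty$ almost surely from every state, and that $\sup_{\mathsf C}\mathbb E_z\tau<\infty$.

- **(F1)** The chain is positive Harris recurrent. Its invariant law satisfies $\pi(f)=\int_{\mathsf C}\pi(dz)\,\mathbb E_z\sum_{k=1}^\tau f(Z_k)$ for $f\ge0$. The strong law holds for every $\pi$-integrable function and every initial law (Chapters 9, 10 and 17).
- **(F2)** Suppose also that the chain is aperiodic and that $PG\le G-f+K\mathbf 1_{\mathsf C}$, where $f\ge1$, $0\le G<\infty$ and $\pi(G)<\infty$. Then $\sum_n\|P^n(z,\cdot)-\pi\|_f\le K(G(z)+1)$ (Theorem 14.0.1).

Under UE2, write $W_k=W(Z_k)$ and define
$$N=\sup_{1\le n\le\tau}N_n,\qquad N_n=W_n+c\sum_{k=1}^{n-1}W_k^\delta.$$

**Lemma 8.** *Assume UE2. For every $u\ge0$,*
$$\mathbb E_ze^{N/2}\le KV^{1/2}(z),\qquad\mathbb E_zN^u\le K_uW^u(z),\qquad\sum_{k=1}^{\tau}W_k^u\le KN^{1+(u-\delta)_+}.\tag{16}$$
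*If $\mathsf t\in[0,1)$ and $\beta'=\delta+\mathsf t(1-\delta)\ge0$, then*
$$\sum_{k=1}^{\tau}k^{-\mathsf t}W_k^{\beta'}\le KN.\tag{17}$$
*In particular, $\tau<\infty$ almost surely. Under A1, all moments of $S$ are finite everywhere and bounded on $\mathsf C$, so UE1(i) holds.*

*Proof.* By (4), $(\exp N_{n\wedge\tau})_{n\ge1}$ is a supermartingale with initial mean $PV(z)\le KV(z)$. The maximal inequality gives $\mathbb P_z(N>y)\le\min(1,KV(z)e^{-y})$. Integrating this bound proves the first two claims.

For $1\le k\le\tau$ we have $1\le W_k\le N$. Since $\delta\le1$, we also have $\sum_{k=1}^{\tau}W_k^\delta\le(1+1/c)N$. The third claim follows from $W_k^u\le N^{(u-\delta)_+}W_k^\delta$. Taking $u=0$ and $u=\beta$ gives the assertions about $\tau$ and $S$.

For (17), split the sum at $N^{1-\delta}$. If $k\ge N^{1-\delta}$, then $k^{-\mathsf t}W_k^{\beta'}\le W_k^\delta$. The other terms add up to at most
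$$N^{\beta'}\sum_{1\le k<N^{1-\delta}}k^{-\mathsf t}\le\frac{N^{\beta'+(1-\delta)(1-\mathsf t)}}{1-\mathsf t}=\frac N{1-\mathsf t}.\qquad∎$$

**Lemma 9.** *Assume UE2 and let $u\ge0$.*

*(a) We have $\sup_kP^kW^u\le K_uW^u$.*

*(b) If $\sum_{n\ge0}\|P^ng\|\le KW^u$, then for every $q\ge2$,*
$$\mathbb E_z^{1/q}\Big\|\sum_{k=m+1}^ng(Z_k)\Big\|^q\le K_qW^u(z)\sqrt{n-m}.$$

*(c) If $P$ is aperiodic and $\mathsf C$ is small, then $\sum_n\|P^n(z,\cdot)-\pi\|_{W^u}\le KW^{u'}(z)$ for some $u'$.*

*Proof.* (a) By (14),
$$\mathbb E_zW_{m+1}^u\le\mathbb E_zN^u+\sum_{i\ge0}(i+1)^{-2}\sup_{y\in\mathsf C}\mathbb E_y[N^u\tau^2].$$
Now apply (16).

(b) Put $\hat g=\sum_{n\ge0}P^ng$, so that $g=\hat g-P\hat g$. The sum to be bounded equals
$$\sum_{k=m+1}^n\{\hat g(Z_{k+1})-P\hat g(Z_k)\}+\hat g(Z_{m+1})-\hat g(Z_{n+1}).$$
By (a), each martingale increment and each boundary term has $L^q$ norm at most $K_qW^u(z)$. The inequalities of Burkholder and Minkowski give the result.

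(c) Let $f=W^u$ and $G(z)=f(z)+\mathbf 1_{\mathsf C^c}(z)\,\mathbb E_z\sum_{k=1}^\tau f(Z_k)$. Then
$$PG(z)=\mathbb E_z\sum_{k=1}^\tau f(Z_k)\le G(z)-f(z)+K\mathbf 1_{\mathsf C}(z).$$
By (16), $G\le KW^{u'}$ for some $u'$. By (16) and (F1), $\pi(W^{u'})<\infty$. Apply (F2). ∎

**Lemma 10.** *If UE1(i) holds and $\mathsf C$ is small, then UE1(ii) holds with $A=\pi(\bar A)$.*

*Proof.* By (F1), $\bar A$ is $\pi$-integrable. Suppose that $P^j(z,\cdot)\ge\varepsilon\nu$ on $\mathsf C$. Put
$$f_n(z)=\mathbb E_z[1\wedge(\|D_n\|/n)],\qquad\bar f=\limsup_n\sup_{\mathsf C}f_n.$$
By (F1), $\nu(f_n)\to0$. For every state $y$ and all integers $n>R\ge1$, the strong Markov property gives
$$f_n(y)\le\mathbb P_y(S>R)+KR/n+\max_{n-R\le l<n}\sup_{\mathsf C}f_l.\tag{18}$$
For $z\in\mathsf C$, we have $f_{n+j}(z)\le K/n+P^jf_n(z)$ and
$$\int P^j(z,dy)\,\mathbb P_y(S>R)\le\mathbb P_z(S_1+\dots+S_{j+1}>R)\le K/R.$$
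Integrate (18) against $P^j(z,\cdot)-\varepsilon\nu$, which has mass $1-\varepsilon$, and let $n\to\infty$. We obtain $\bar f\le(1-\varepsilon)\bar f+K/R$. Letting $R\to\infty$ shows that $\bar f=0$. ∎

## Appendix C. Proof of Theorem 1(a)

It remains to show that $a\le a_\star$. Fix $z\in\mathsf C$ and $1<v<\min(2,r-1)$. By (14),
$$\sup_{k\ge1}\mathbb E_z\|\bar A(Z_k)\|^v\le\mathbb E_zS^v+\sum_{i\ge0}(i+1)^{v-r}\sup_{y\in\mathsf C}\mathbb E_yS^r<\infty.\tag{19}$$
Fix $T>0$ and an integer $H\ge1$. Take a non-summable $\alpha\in\mathcal S$ with $\alpha_1\le T/H$. Let $n_0=0$, and let $n_l$ be the first index with $\sum_{k\le n_l}\alpha_k\ge lT/H$. For $1\le l\le H$, write
$$\Gamma_{n_{l-1}+1:n_l}=I-\frac THA+E_l+E_l',\qquad E_l=\frac THA-\sum_{k=n_{l-1}+1}^{n_l}\alpha_k\bar A(Z_k).$$

Summation by parts and (9) give
$$\mathbb E_z\Big\|\sum_{k\le n}\alpha_k\{\bar A(Z_k)-A\}\Big\|\le\epsilon\sum_{k\le n}\alpha_k+K_\epsilon\alpha_1.$$
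The steps in each interval add up to $T/H$ with an error of at most $\alpha_1$. Hence, for fixed $H$, $\mathbb E_z\sum_l\|E_l\|\to0$ as $\alpha_1\to0$.

Let $x_l=\sum_{k=n_{l-1}+1}^{n_l}\alpha_k\|\bar A(Z_k)\|$. When $x_l\le1$, we have $\|E_l'\|\le e^{x_l}-1-x_l\le x_l^v$. By (19) and Minkowski's inequality, $\mathbb E_z\sum_lx_l^v\le KH(2T/H)^v$, which tends to zero as $H\to\infty$.

Now let $H\to\infty$, choosing $\alpha$ for each $H$ so that $\alpha_1\to0$ sufficiently fast. Then $\sum_l\|E_l+E_l'\|\to0$ in probability. Since
$$\|\Gamma_{1:n_H}-(I-TA/H)^H\|\le e^{T\|A\|}\big(e^{\sum_l\|E_l+E_l'\|}-1\big),$$
we get $\Gamma_{1:n_H}\to e^{-TA}$ in probability. Fatou's lemma and (3) give
$$e^{-Ta_\star}\le\|e^{-TA}\|\le U(z)e^{-aT}.$$
Letting $T\to\infty$ yields $a\le a_\star$. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2(a)

UE1(i) holds by Lemma 8. The admissible step sequences form a family closed under truncation. No constant in this proof depends on $p$.

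For $0\le\alpha\le1$, we have $e^{a\alpha}\|I-\alpha\bar A\|_Q\le1+K\alpha W^\beta$. We also have $\log(1+y)\le\varsigma y^{1/\varsigma}$ for $y\ge0$. Hence, for $\eta\le1$ and $0\le i<\tau$,
$$p\log\|\tilde\Gamma_{i+1:\tau}\|_Q\le K\eta^{1/\varsigma}\sum_{k=1}^{\tau}k^{-\mathsf t_\star/\varsigma}W_k^{\beta/\varsigma}.$$
In each row of the table, $\mathsf t=\mathsf t_\star/\varsigma$ satisfies $\mathsf t<1$ and $0\le\beta/\varsigma\le\delta+\mathsf t(1-\delta)$. By (17), a sufficiently small $\eta$ therefore ensures that
$$\|\tilde\Gamma_{i+1:\tau}\|_Q^p\le e^{N/4}\qquad\text{for all }0\le i<\tau.$$
By (16) and the Cauchy–Schwarz inequality, $K_1=\sup_{z\in\mathsf C}\mathbb E_z[S^2e^{N/4}]$ is finite. It follows that
$$\sup_{z\in\mathsf C}\mathbb E_z\Xi\le K_1(Mp\alpha_1)^2,\qquad\sup_{\mathsf C}\Phi_i\le\frac{K_1}{(i+1)^2}.\tag{20}$$
Moreover, $\Phi_m(z)\le\mathbb E_ze^{N/4}\le KV^{1/4}(z)$. Since $p\alpha_1\le\eta$, condition (7) holds for small $\eta$, and (8) gives (5). ∎

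### D.2 Proof of Theorem 3

(a) Take $\alpha_\infty\le1$. Put $\ell=p(L+a)$ and choose $\ell'\in(\ell,\chi)$. Then
$$\sup_{z\in\mathsf C}\mathbb P_z(\tau\ge n)\le Ke^{-\ell'\Lambda_n},\qquad S\le K\tau.$$
Only the last state of an excursion lies in $\mathsf C$, and $\bar A$ is bounded there. Hence, for $m<n\le T_m$,
$$\|\tilde\Gamma_{m+1:n}\|_Q^p\le K\exp\Big(\ell\sum_{k=m+1}^{T_m}\alpha_k\Big).\tag{21}$$

If $\mathsf t<1$, then $\sup_{\mathsf C}\mathbb E_z[S^2e^{\ell\Lambda_\tau}]\le K\sum_nn^2e^{-(\ell'-\ell)\Lambda_n}<\infty$. We obtain (20) by using $Ke^{\ell\Lambda_\tau}$ in place of $e^{N/4}$. Proposition 4 then gives the result.

Now let $\mathsf t=1$ and $v=\max(1,\ell\eta)$. The variable $\tau^v$ is uniformly integrable over initial states in $\mathsf C$. This follows from UE1 if $v=1$, and from $\mathbb P_z(\tau\ge n)\le Kn^{-\ell'\eta}$ otherwise. For $0\le y\le1$, we claim that
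$$\exp\Big(\ell\sum_{k=1}^{\tau}\min(y,\eta/k)\Big)\le1+Ky\tau^v.\tag{22}$$
If $y\tau\le\eta$, the left side is at most $e^{\ell y\tau}\le1+Ky\tau$. Otherwise, comparison with an integral bounds it by $(ey\tau/\eta)^{\ell\eta}\le(ey\tau/\eta)^v\le Ky\tau^v$. This proves (22).

By (21) and (22),
$$\Xi\le K\alpha_1\tau^v\mathbf 1\{K\alpha_1\tau>1\}.$$
Its expectation is $o(\alpha_1)$, uniformly on $\mathsf C$. So (7) holds for small $\alpha_\infty$.

Finally, apply (14) with $z\in\mathsf C$ to $\exp(\ell\sum_{k=m+1}^{T_m}\alpha_k)-1$. In the term with index $i\le m$, the step at position $k>i$ is $\alpha_{m-i+k}\le\min(\alpha_{m+1},\eta/k)$. By (22), each of the $m+1$ terms is at most $K\alpha_{m+1}$. Their sum is at most $K\eta$. The first inequality in (8) and (21) complete the proof of (a).

(b) The argument of Appendix C excludes $a>a_\star$, since the moments in (19) are bounded when $\bar A$ is bounded. If $\chi=\infty$, there is nothing more to prove.

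Otherwise, take $\alpha_k=\alpha_\infty\wedge\eta k^{-\mathsf t}$. Then $\sum_{k\le n}\alpha_k\sim\Lambda_n$. On $\{\tau>n\}$,
$$\|\Gamma_{1:n}\|=\prod_{k\le n}(1+\alpha_kL)=e^{(L+o(1))\Lambda_n}.$$
By the definition of $\chi$, along a subsequence,
$$\sup_{z\in\mathsf C}\mathbb E_z^{1/p}\|\Gamma_{1:n}\|^p\ge\exp\{-(\chi/p-L+o(1))\Lambda_n\}.$$
This excludes $a>\chi/p-L$. ∎

## Appendix E. Temporal-Difference Learning

We prove Proposition 6.

*Drift and growth.* For $z=(x,x',\varphi)$, set
$$V(z)=V_0(x')+V_0^{1/2}(x)+\exp(\epsilon\|\varphi\|^{2/\beta}).$$
Fix $\varrho\in(\lambda\gamma,1)$ and put $\vartheta=\max(1/2,\varrho^{2/\beta})<1$. We have
$$\|\lambda\gamma\varphi+\psi(x')\|\le\max\{\varrho\|\varphi\|,K\|\psi(x')\|\}.$$
By M1, a small enough $\epsilon>0$ therefore gives $PV(z)\le P_0V_0(x')+2V^\vartheta(z)$.

We may decrease $c$ so that $c\le1-\vartheta$. The map $w\mapsto w-cw^\delta$ is then increasing on $[1,\infty)$. Since $W_0(x')\le W(z)$,
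$$PV/V\le e^{-cW^\delta}+(2+b_0)e^{-cW}.$$
For large $W$, the right side is at most $e^{-(c/2)W^\delta}$, because
$$e^{-(c/2)W^\delta}-e^{-cW^\delta}\ge(c/2)W^\delta e^{-cW^\delta}\ge(2+b_0)e^{-cW}.$$
Also, $PV$ is bounded on each sublevel set of $W$. This proves UE2($\delta$). The bounds $\|\varphi\|\le(W/\epsilon)^{\beta/2}$, $W_0(x)\le2W$ and $W_0(x')\le W$ give A1($\beta$). They also bound $\|\bar b\|$ by a multiple of a power of $W$.

*Condition A2.* Both $\bar A$ and $\bar b$ have the form $g(z)=\varphi f(x,x')^\top$. Put $\bar f(x)=\int f(x,y)P_0(x,dy)$ and $g_j=\psi\,(P_0^j\bar f)^\top$. Expanding the trace gives, for $n\ge1$,
$$P^ng(z)=(\lambda\gamma)^n\varphi\,\{P_0^{n-1}\bar f(x')\}^\top+\sum_{j=0}^{n-1}(\lambda\gamma)^jP_0^{n-1-j}g_j(x').$$
By Lemma 9(a), $P_0^j\bar f$ and $g_j$ are bounded by a multiple of a fixed power of $W_0$, uniformly in $j$. Set $g_\infty=\sum_{j\ge0}(\lambda\gamma)^j\pi_0(g_j)$. Apply Lemma 9(c) to each $g_j$ and sum the geometric weights. This gives $\sum_n\|P^ng-g_\infty\|\le KW^{u'}$ for some $u'$, which is A2.

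*The mean matrix.* We use the covariance argument of Tsitsiklis and Van Roy (1997). For $y\ne0$, let $c_j=\mathbb E_{\pi_0}[(y^\top\psi(X_0))(y^\top\psi(X_j))]$. Then $|c_j|\le c_0$, and $c_0>0$ by M2. Thus
$$y^\top Ay=\sum_{j\ge0}(\lambda\gamma)^j(c_j-\gamma c_{j+1})=c_0-\gamma(1-\lambda)\sum_{j\ge0}(\lambda\gamma)^jc_{j+1}\ge\frac{1-\gamma}{1-\lambda\gamma}\,c_0>0.$$
The symmetric part of $A$ is positive definite, so $a_\star>0$. ∎
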